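# Coalescing every path of a countable Markov chain in nearly its mixing time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of random maps, not necessarily independent, is an exact flow for a Markov chain if the path from every state and every starting time is a copy of the chain. We show that each chain on a countable state space with finite mixing time $\tau$ has a stationary exact flow which sends the whole space to one point in expected time $O(\tau\log^4(2\tau))$. The bound does not involve the number of states, and is optimal up to the logarithmic factor. The construction uses multi-step transition probabilities, and we make no claim about its computational cost.

*Key words and phrases.* Markov chains, flows, coalescence, mixing time, coupling from the past.

## 1. Introduction

Let $P$ be a transition kernel on a countable set $E$, with stationary distribution $\pi$, and put
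$$d(t)=\sup_x\|P^t(x,\cdot)-\pi\|_{TV},\qquad \tau=\min\{t\ge1:d(t)\le 1/4\}.$$
Random maps $F_t:E\to E$ define a *flow* $\varphi_{s,t}=F_t\circ\cdots\circ F_{s+1}$. We call it *exact* if, for all $s$ and $x$, the process $(\varphi_{s,t}(x))_{t\ge s}$ is a Markov chain with kernel $P$. For an exact flow, the coupling inequality gives
$$d(t)\le \mathbb P(\varphi_{0,t}\text{ is not constant}).\tag{1}$$

Breyer and Roberts [1] let the maps depend on each other in order to make paths merge over several steps. Their Funnelweb Coupler grows a web backwards from one final state, hoping to catch very many paths, but comes with no bound on the time needed. Our problem is to decide how fast a flow can catch *all* paths. It turns out that (1) is nearly the only obstruction.

**Theorem 1.** *There is a universal constant $C$ with the following property. If $E$ is countable and $\tau<\infty$, then $P$ has an exact flow whose maps $(F_t)_{t\in\mathbb Z}$ form a stationary, finitely dependent sequence, and for which*
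$$\mathbb P(\varphi_{0,t}\text{ is not constant})\le 2\exp\Big(-\frac{t}{C\tau\log^4(2\tau)}\Big),\qquad t\ge0.$$

Reversibility is not assumed. In particular, coupling from the past [13] along this flow needs to look back only $O(\tau\log^4(2\tau))$ steps on average. We do not know whether the logarithmic factor can be removed.

Earlier work falls into two groups. The first concerns independent maps [5, 13]. When distinct paths move independently, Oliveira [12] bounds the coalescence time of a reversible continuous time chain by a multiple of its largest hitting time, which can be exponentially larger than $\tau$. Other independent maps cannot repair this in general, since Kumar and Ramesh [7] give rapidly mixing chains on which all Markovian couplings take exponential time.

The second group reaches the mixing time but gives up the flow. It includes maximal couplings of two paths [4] or of all paths [2], and splitting applied to a power of $P$ [3, 11]. In a coupling of many paths, two of them may meet and then separate, and gluing them can change their laws [6, 14]. Apart from [1], the closest constructions with dependent maps that we know are those of Miclo [9], which are related to evolving sets [10]. We know of no earlier general bound for complete coalescence of a flow that is nearly linear in $\tau$.

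Our method is to build a flow which coalesces but is not exact, and to mix it with other flows whose errors cancel its own. Independent proposals and backward webs come from [1]. We also use the spine change of measure [8], Doob's $h$-transform and Khas'minskii's moment argument.

Section 2 defines the error of a flow, and Section 3 shows how to cancel it. Section 4 contains an estimate for conditioned walks. In Section 5 we merge a fixed proportion of the stationary mass, and in Section 6 we sweep up the remaining paths. Section 7 assembles the proof.

## 2. Flows

We work with sections of flow of finite length. A *vertex* is a pair $v=(t,x)$, with time $t(v)=t$. We write $P(v,w)=P(x,x')$ for $w=(t+1,x')$, and call $F(v)=(t+1,F_{t+1}(x))$ the *arrow* at $v$. Paths run to the final time unless we say otherwise, and $\gamma\subset F$ means that every step of $\gamma$ is an arrow of $F$. A *walk* is a path with transition probabilities $P$. Its law from $v$ is $P_v$. The letters $c,C$ denote positive universal constants.

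Sections will be built from the last to the first. If a new section is exact conditionally on an exact later section, their concatenation is exact. The $\pi$-mass of the preimage of a set is then a martingale as sections are added.

For any random flow $F$ and nonterminal $v$, let $\gamma_v$ be its path from $v$. Let $\gamma_v^*$ be the *trial path*, which takes one independent $P$-step from $v$ and then follows $F$. The *defect* at $v$ is the signed measure
$$\Delta_v=\mathrm{law}(\gamma_v)-\mathrm{law}(\gamma_v^*).$$
By backward induction, $F$ is exact if and only if all defects vanish. The defect of a mixture of flows is the mixture of their defects. For a finite measure $J$ on pairs of paths, let $\partial J$ be its first marginal minus its second.

**Example: splitting need not fit inside a flow.** Let $N$ be an even square and $M=N^{3/2}$. From $a_i$, $i\le M$, the chain exits to the absorbing state $i\bmod N$ with probability $1/N$, and otherwise moves to $a_{i+1}$. From $a_{M+1}$ it exits uniformly. Add deterministic corridors leading from $x_i$ to $a_i$ in $i$ steps. Each $P^{M+2}(x_i,\cdot)$ dominates $e^{-1}$ times the uniform law on the absorbing states.

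In an exact flow, $(i,a_i)$ and $(j,a_j)$ are consecutive exits with probability $N^{-2}(1-1/N)^{j-i-1}$. To see this, subtract the probabilities that the paths from $(i+1,a_{i+1})$ and $(i,a_i)$ exit at $a_j$. If all the $x_i$ merge, then one half of the line has no exit, or two consecutive exits are congruent modulo $N$. This has probability at most $2e^{-M/2N}+O(M/N^2)$, which tends to zero.

## 3. Coupling by Switching

Let $G$ be the *independent flow*, whose arrows are independent with laws $P(v,\cdot)$, and let $G^*$ be an independent copy. Let $g_v$ be the path of $G$ from $v$, and let $g_v^*$ step to $G^*(v)$ and then follow $G$. The law $\mathsf Q_v$ of $(g_v,g_v^*)$ is symmetric.

A *system of rates* is a family of random variables $b_v\in[0,1]$ such that the arrows of $G,G^*$ at each time are independent of all arrows and rates at later times. Terminal vertices have rate zero. Let $B_v$ be the sum of $b_u$ over the vertices $u\ne v$ of $g_v\cup g_v^*$. The *capacity* of the system is
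$$K_v(\gamma,\gamma')=\mathbb E\big[b_v;\ B_v\le\tfrac12,\ g_v=\gamma,\ g_v^*=\gamma'\big].$$

**Switching Coupler:** Produces a prescribed defect.

**Requires:** A system of rates, and nonnegative measures $J_v\le K_v/2$.

**Returns:** A flow $F$ with defects $-\partial J_v$.

**Method:** Work backwards in time. Call $v$ *open* if no later vertex of $g_v\cup g_v^*$ has been switched. If $v$ is open, switch it with probability $b_v\kappa_v(g_v,g_v^*)$, using an independent uniform variable. Put $F(v)=G^*(v)$ if $v$ is switched, and $F(v)=G(v)$ otherwise. The deterministic function $\kappa_v$ is chosen so that
$$\mathbb P(v\text{ is switched},\ g_v=\gamma,\ g_v^*=\gamma')=J_v(\gamma,\gamma').$$

**Lemma 2.** *One can choose $\kappa_v\in[0,1]$, and the defects are as stated.*

*Proof.* A switch at $u$ requires its uniform variable to be below $b_u$. Given the arrows and rates, $v$ is therefore open with probability at least $1-B_v$. The choice $\kappa_v=1$ would give at least $K_v/2$, so a suitable $\kappa_v$ exists.

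The path which steps to $G(v)$ and then follows $F$ has the law of $\gamma_v^*$. It equals $\gamma_v$ unless $v$ is switched, in which case it is $g_v$ while $\gamma_v=g_v^*$. □

**Corollary 3.** *Suppose a flow $F$ has defects $\partial(J_v+J_v')$, where $0\le J_v\le\Lambda K_v$ and $0\le J_v'\le\Lambda K_v'$ for two systems of rates. Then some exact flow is a mixture in which $F$ has weight $1/(1+4\Lambda)$.*

*Proof.* Apply Lemma 2 to $J/2\Lambda$ and to $J'/2\Lambda$. Mix $F$ with the two results in proportions $1:2\Lambda:2\Lambda$. □

As a first application, we make one of two complementary sets take over.

**Lemma 4.** *For $S\subset E$ and $0<\eta\le1/2$ there is an exact flow of length $\lceil C\tau\log(1/\eta)\rceil$ for which $s'=\pi(\varphi^{-1}(S))$ satisfies $\mathbb E\min(s',1-s')\le\eta$.*

*Proof.* Consider first a section of length $\tau$. Put
$$h(t,x)=P^{\tau-t}(x,S),\qquad V_v=\sum_wP(v,w)\big(h(w)-h(v)\big)^2.$$
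Let $\mathcal M_v$ be the event that exactly one of $g_v,g_v^*$ ends in $S$, and let $q_v$ be its probability. The difference of the values of $h$ along these two paths is a martingale, so
$$q_v=2V_v+2\sum_u\mathbb P(u\in g_v\setminus g_v^*)V_u.$$
Take $b_v=V_v\mathbf 1_{\mathcal M_v}/4q_v$, with $0/0=0$. On $\mathcal M_v$ the paths are disjoint after $v$. Also $b_u$ has mean $V_u/4$ and is independent of $\{u\in g_v\setminus g_v^*\}$. Hence $\mathbb E[B_v;\mathcal M_v]\le q_v/4$. By Markov's inequality, the symmetric measure $K_v$ has mass at least $V_v/8$.

We can thus choose $J_v\le K_v/2$ of mass $V_v/32$, carried by pairs in which only the second path ends in $S$. Apply Lemma 2 to $J$ and to its transpose. The resulting flows $F^\pm$ have opposite defects, so their equal mixture is exact. Their probabilities $h^\pm$ of ending in $S$ satisfy $h^\pm=Ph^\pm\pm V/32$, whence
$$h^\pm=h\pm h(1-h)/32.$$
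Write $s=\pi(S)$. At time zero $|h-s|\le1/4$, so the mean mass of the preimage of $S$ under $F^\pm$ is $s\pm x$ with $x\ge\min(s,1-s)/128$. The function $\psi(s)=\sqrt{s(1-s)}$ has $\psi''=-1/(4\psi^3)$. By Jensen's inequality, the section reduces its expectation by a factor $1-c$. Iterating proves the lemma. □

## 4. Walks Below a Level

Since $d(k\tau)\le2^{-k}$, we can fix an integer $n$, larger than a sufficiently large universal constant, with
$$\tau\le n\le C\tau\log(2\tau),\qquad d(n)\le n^{-10}.\tag{2}$$
A *block* is a section of length $n$, with its times labelled $0,\dots,n$. Put $\lambda=n/(n+1)$, so that $\lambda^n\ge1/e$. A set $S$ at the end of a block defines
$$h(t,x)=P^{n-t}(x,S),\qquad y(t,x)=\lambda^th(t,x).$$
We call $y$ the *level*. It satisfies $Py=\lambda y$, so it is a supermartingale along a walk. If $y(v)\le U$, the maximal inequality gives
$$\beta_N(v,U):=P_v(y\le U\text{ up to time }N)\ \ge\ 1-\frac{\lambda y(v)}U\ \ge\ \frac1{n+1}.\tag{3}$$
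We write $\beta=\beta_n$, and note that
$$\int_1^\infty\frac{\lambda/r}{1-\lambda/r}\,\frac{dr}r=\log(n+1),\qquad \iota:=\int_1^\infty\frac{r^{-1/2}}{1-\lambda/r}\,\frac{dr}r\le2\log n.\tag{4}$$

Both remaining couplers exchange a path lying below some level for one lying above it. The next quantity bounds the chance that the lower path is spoiled by another such exchange. For a set $\Gamma$ of vertices, let $\rho$ be the first time after $t(u)$ at which a walk $\xi$ from $u$ visits $\Gamma$, and put
$$k_\Gamma(u,U')=\mathbb E_u\Big[\big(y(\xi_\rho)/U'\big)^{1/2};\ \rho<\infty,\ y(\xi_s)>U'\text{ for }t(u)<s\le\rho\Big].$$
For a path $\eta$ stopped at time $N$, define
$$\mathcal R_\Gamma(\eta)=\int_0^\infty\sum_{u\in\eta}\frac{\mathbf 1\{y\le U'\text{ on }\eta\text{ from }u\text{ on}\}}{\beta_N(u,U')}\,k_\Gamma(u,U')\,\frac{dU'}{U'}.$$

**Lemma 5.** *Suppose $y(v)\le U$ and $y>U$ on $\Gamma$. If $\eta$ is a walk from $v$ conditioned on $y\le U$ up to time $N$, then $\mathbb E\mathcal R_\Gamma(\eta)\le8\log^2n$.*

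*Proof.* Let $\mathcal D(U')$ be the expectation of the sum over $u$.

Suppose $U'\le U$. By the Markov property,
$$\beta_N(v,U)\mathcal D(U')=\sum_{t\le N}\mathbb E_v\big[k_\Gamma(\xi_t,U');\ y\le U\text{ up to }t,\ y(\xi_t)\le U'\big].$$
Insert the definition of $k_\Gamma$, using the same walk. Only one $t$ can contribute, namely the last time before $\rho$ with $y\le U'$. Let $p$ be the probability of reaching $\{y\le U'\}$ by time $N$ and before exceeding $U$. From the first such vertex, the expectation of
$$(y(\xi_\rho)/U')^{1/2}\le y(\xi_\rho)/(UU')^{1/2}$$
on $\{\rho<\infty\}$ is at most $(U'/U)^{1/2}$. Moreover $\beta_N(v,U)\ge p(1-\lambda U'/U)$ by (3). Therefore
$$\mathcal D(U')\le\frac{(U'/U)^{1/2}}{1-\lambda U'/U}.$$

Suppose $U'>U$, and put $\chi(u)=U^{-1}\sum_wP(u,w)y(w)\mathbf 1\{y(w)>U\}$. Jensen's inequality gives $k_\Gamma(u,U')\le(U/U')^{1/2}\chi(u)$. Let $\Sigma$ be the sum of $\chi$ along a walk before it exceeds $U$. Optional stopping gives $\mathbb E_u\Sigma\le1$ from every vertex of level at most $U$. Expanding powers and using the Markov property, we obtain $\mathbb E\Sigma^k\le k!$, so $\mathbb Ee^{\Sigma/2}\le2$.

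The conditioned walk has density at most $n+1$. By Jensen's inequality, its expected sum of $\chi$ is at most $2\log(2n+2)$. Thus
$$\mathcal D(U')\le2\log(2n+2)\,\frac{(U/U')^{1/2}}{1-\lambda U/U'}.$$
Integrating both bounds gives $\iota(1+2\log(2n+2))\le8\log^2n$. □

## 5. Growing a Web

Put $\theta=1/(32\log^2n)$, and let $r$ be the least integer with $14\cdot2^r\ge11n\log n$. We use the following blocks, listed backwards in time. An initial block has parameter $L=14\cdot2^r$. Then, for each of $L=14\cdot2^{r-1},\dots,28,14$, there is a *stage* of $\lceil1024/\theta\rceil$ blocks with that parameter. The total length is $T=O(n\log^3n)$. The initial block is *steep*. Every other block is *steep* or *gentle* according to an independent fair coin.

Let $\alpha>0$ be a median of $\max_{0\le t\le T}\pi(X_t)$, where $X$ is a stationary chain.

**Proposition 6.** *Let $(C_i)$ be a partition of $E$, with masses $\pi_i$. Suppose the classes with $\pi_i\ge T\alpha$ have total mass at least $0.98$. Then some exact flow of length $T$ satisfies $\mathbb E\max_i\pi(\varphi^{-1}(C_i))\ge c$.*

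**Web Coupler:** Enlarges the preimage of one class.

**Requires:** A class $C_i$ with $\pi_i>0$, and the independent flow $G$.

**Returns:** A flow $F=F^i$, generally not exact, and weights $W=W^i$.

**Method:** Work backwards. A vertex is *captured* if its $F$-path ends in $C_i$. Captured terminal vertices have weight $1$. In each block, define $h$ and $y$ from the set $S$ captured at the end of that block. For captured $w$, let $m(w)$ be the least level on its path within the block.

For captured $w$ and uncaptured $w'$, put $R=m(w)/y(v)$ and define $a(v,w,w')$ as follows.

- In a gentle block, if $1<R\le n^{10}$,
$$a=\theta\int_{y(v)}^{m(w)}\frac{\mathbf 1\{y\le U\text{ on the path of }w'\text{ in the block}\}}{\beta(v,U)}\,\frac{dU}U.$$
- In a steep block, if $R>n^{10}$ and $P(v,\text{uncaptured})\ge1/2$, then $a=n^{-5}R$.
- In all other cases, including captured $w'$, put $a=0$.

Write $\bar a(v,w)=\sum_{w'}P(v,w')a(v,w,w')$. Now *truncate*: multiply $a(v,w,\cdot)$ by the largest factor in $[0,1]$ for which
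$$\pi_iW(w)(1+\bar a(v,w))\le e^{-L},$$
or by zero if there is none. With probability $P(v,w)a(v,w,G(v))$, switch $v$ to $F(v)=w$. If no switch occurs, put $F(v)=G(v)$. If $w=F(v)$ is captured, put $W(v)=W(w)(1+\bar a(v,w))$.

The switching probabilities sum to at most one. Indeed, $a\le12\theta\log n\le1$ in gentle blocks by (3), while $R\le y(w)/y(v)$ in steep blocks. The path of an uncaptured vertex is its $G$-path, and a $G$-path ending in $C_i$ is never switched.

Given later arrows, those at any one time are independent, and $F(v)$ equals a captured $w$ with probability $P(v,w)(1+\bar a(v,w))$. Let $\zeta$ be a path from $v$ to $C_i$. Conditioning on $\zeta\subset G$ forces its arrows in $F$ and leaves the rule elsewhere unchanged. Hence, for every function $\Psi\ge0$ of $F$ and the block types,
$$\mathbb E[\Psi;\ \zeta\subset F]=\mathbb E[W(v)\Psi;\ \zeta\subset G].\tag{5}$$
The same reasoning applies to a segment $\zeta$ leading to a vertex known to be captured, conditionally on later blocks and on arrows of $G$ off $\zeta$. In that case $W(v)$ is replaced by the product of $1+\bar a$ along the segment.

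Fix a $G$-path ending in $C_i$, called the *spine*. In a block, give each spine vertex $v$, with successor $w$, the possibly empty interval of levels $[y(v),m(w))$. Call it *long* if $R>n^{10}$ and *short* otherwise. We measure sets of levels by $dU/U$. The intervals tile $[m(v_0),\lambda^n)$, where $v_0$ is the spine's first vertex in the block. Their total length is therefore at least $\log(1/h(v_0))-1$.

**Lemma 7.** *Condition on the spine, the later blocks and the type of the present block. Evaluate $\bar a$ along the spine before truncation.*

*(a) In a steep block, with probability at least $1-4n^{-3}$, we have $\bar a\ge R/(2n^5)$ at every long interval.*

*(b) In a gentle block whose short intervals have total length at least $\ell$,*
$$\mathbb E\min\Big(\sum\bar a,\ 2\theta\big(\ell+\log(n+1)\big)\Big)\ge\theta\ell/4.$$

*Proof.* For a spine vertex $v$, let $\Gamma$ consist of the later spine vertices in the block and the vertices of $S$ at its end.

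(a) Here $1+\bar a\le R$ whenever $\bar a>0$, so $mW$ does not increase backwards along a captured path. Summing (5) over segments from $w$ to their first visit to $\Gamma$, and using optional stopping, gives
$$\mathbb E[m(w);\ w\text{ captured}]\le y(w).$$
Every vertex off the spine is therefore switched with probability at most $n^{-5}$, independently of earlier arrows of $G$.

Let $v$ have a long interval. An independent step from $v$ is captured only if its $G$-path reaches $\Gamma$ or contains a switch. These events have probabilities at most $n^{-10}$ and $n^{-4}$. Thus $P(v,\text{uncaptured})<1/2$ with probability at most $4n^{-4}$. Sum over $v$.

(b) Put
$$Y(v,U)=\beta(v,U)^{-1}\sum_{w'}P(v,w')\mathbf 1\{y\le U\text{ on the }F\text{-path of }w'\text{ in the block}\}.$$
On a short interval, the untruncated $\bar a$ is $\theta\int Y(v,U)\,dU/U$.

We first bound moments. Let $U_0<U_1<\dots<U_k<\lambda^n$ and $y(v_j)\le U_j$. Condition further on $G$ containing some paths to $S$, and possibly one path whose level is at most $U_0$ after time $\min_jt(v_j)$. Then
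$$\mathbb E\prod_{j=1}^kY(v_j,U_j)\le\prod_{j=1}^k\frac1{1-\lambda U_{j-1}/U_j},\tag{6}$$
where $U_0=0$ is allowed if there is no such extra path.

To see this, note that the paths counted by $Y$ are uncaptured, and so belong to $G$. Expose $k$ trial paths of $G$, with independent first steps, in the order $j=1,\dots,k$. Given that the earlier ones stayed below their levels, the $j$th is a walk until it meets an exposed path. If that path leads to $S$, the trial fails. Otherwise the meeting is at level at most $U_{j-1}$, from which an unconditioned walk would stay below $U_j$ with probability at least $1-\lambda U_{j-1}/U_j$. The trial thus succeeds with probability at most $\beta(v_j,U_j)/(1-\lambda U_{j-1}/U_j)$. This proves (6).

Expanding the exponential and using (4), we obtain, for any prescribed vertices $v_U$ and any set of levels $\mathcal U\subset(U_0,M)$ with $M\le\lambda^n$,
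$$\mathbb E\exp\Big(\theta\int_{\mathcal U}Y(v_U,U)\frac{dU}U\Big)\le\Big(\frac M{U_0}\Big)^{1/2}\sum_{k\ge0}(\theta\iota)^k\le2\Big(\frac M{U_0}\Big)^{1/2}.\tag{7}$$

Next let $U$ belong to the interval of a spine vertex $v$, so that $y>U$ on $\Gamma$. Let $\eta$ be the trial path of $G$ from $v$, conditioned on $y\le U$. It has the law used in Lemma 5. Moreover, $\mathbb EY(v,U)$ is the probability that no vertex of $\eta$ after $v$ is switched.

Condition on $\eta$, and suppose $y\le U'$ on $\eta$ from $u$ on. A captured path from a successor $w$ of $u$, with $m(w)>U'$, avoids $\eta$ and first meets $\Gamma$ at some vertex $z$. The product of $1+\bar a$ along this segment is bounded by an exponential as in (7), with $U_0=U'$ and $M=m(z)\le y(z)$. Hence (5) gives
$$\sum_wP(u,w)\,\mathbb P(w\text{ captured},\ m(w)>U')\le2k_\Gamma(u,U').$$
Summing over the possible last switch on $\eta$, we see that a switch occurs with probability at most $2\theta\mathcal R_\Gamma(\eta)$. By Lemma 5, $\mathbb EY(v,U)\ge1/2$.

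Finally let $\Xi$ be the integral of $Y$ over a subset of the short intervals of length $\ell$. Then $\sum\bar a\ge\theta\Xi$ and $\mathbb E\Xi\ge\ell/2$. By (4) and (6), $\mathbb E\Xi^2\le\ell M'$ with $M'=2(\ell+\log(n+1))$. The inequality $\min(\Xi,M')\ge\Xi-\Xi^2/4M'$ completes the proof. □

*Proof of Proposition 6.* Choose $i$ with probability $\pi_i$, and use $F^i$. We first show that the defect of this mixture can be cancelled.

Construct all the $F^i$ from the same $G$, independently of $G^*$. When $g_v$ ends in $C_i$, put
$$b_v=\pi_iW^i(G(v))\,a^i(v,G(v),G^*(v)),$$
with $b_v=0$ if $\pi_i=0$. Truncation gives $b_v\le1$, because $a\le1$ in gentle blocks and $a\le2\bar a$ in steep ones. The defect of the mixture is $\partial J_v$, where $J_v(\gamma,\gamma')$ is the probability of a switch at $v$ from $\gamma'$ to $\gamma$. By (5),
$$J_v(\gamma,\gamma')=\mathbb E[b_v;\ g_v=\gamma,\ g_v^*=\gamma'].$$
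Averaged over $G^*$, the rates along a $G$-path telescope to $\pi_i(W^i-1)\le e^{-14}$. Given everything except the arrows of $G^*$ later than $v$, we therefore have $B_v\le1/2$ with probability at least $1/2$. So $J_v\le2K_v$, and Corollary 3 applies with $\Lambda=2$.

It remains to bound the captured mass. Start a $G$-path $X$ from an independent $X_0\sim\pi$, let $C_I$ be its final class, and use it as the spine of $F^I$. By (5), the mixture captures expected mass $\mathbb E[\pi_IW^I(0,X_0)]$. It suffices to prove
$$\mathbb P\big(\pi_IW^I(0,X_0)\ge e^{-14}\big)\ge0.4.\tag{8}$$

Let $M_t$ be the sum of $\pi(x)/W(t,x)$ over captured $(t,x)$. Given the spine and later arrows, the mean of $M_t$ is at most $M_{t+1}+\pi(X_t)$. Thus $M_t+\sum_{s<t}\pi(X_s)$ is a backward supermartingale given the spine. With probability at least $0.48$, its value at $T$ is at most $\pi_I+T\alpha\le2\pi_I$. The maximal inequality now gives
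$$\mathbb P\big(\max_tM_t\le100\pi_I\big)\ge0.46.\tag{9}$$

Call a state $x$ *regular* if the law of $X_0$ given $X_n=x$ is within $1/4$ of $\pi$. The law of $(X_0,X_n)$ is within $d(n)$ of $\pi\otimes\pi$, so irregular states have mass at most $4d(n)$. With probability $1-o(1)$, the spine ends every block at a regular state. Here $o(1)$ is a universal quantity tending to zero as $n\to\infty$.

In the initial block, $h(v_0)\le100\pi_I$ except with probability $0.01+d(n)$. On the event in Lemma 7(a), each interval contributes to $\log W$ at least its length minus $10\log n$, unless truncation occurs. Truncation means that $\pi_IW\ge e^{-L}$ already. Since $L\ge11n\log n$, the block achieves $\pi_IW\ge e^{-L}$ except with probability $0.01+o(1)$.

Consider a stage with parameter $L$. Call a block *favourable* if $\pi_I<e^{-L}$ and, at its end, the spine is regular and $M_t\le100\pi_I$. Truncation then gives $\pi(S)\le100e^{-L}$. Condition on the later blocks, including their part of the spine. With probability at least $1/2$, we have $h(v_0)\le4\pi(S)$, so the intervals have total length at least $L-7\ge L/2$. Either the long or the short intervals then have length at least $L/4$, and the coin selects the corresponding type with probability $1/2$.

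For long intervals, $\log(R/2n^5)\ge\frac13\log R$. For short ones, $\log(1+\bar a)\ge\bar a/2$. Lemma 7 therefore supplies, in each favourable block, a variable $D$ such that
$$0\le D\le D_0:=\theta L\log n,\qquad \mathbb E[D\mid\text{later blocks}]\ge\theta L/128,$$
and $\log W$ increases by at least $D$ along the spine unless truncation occurs. The conditional mean of $e^{-D/D_0}$ is at most $\exp(-\theta L/256D_0)$. So the probability that all blocks of the stage are favourable but $\sum D\le L$ is at most $e^{-3L/D_0}=n^{-96}$.

Outside these exceptional events, on the event in (9), each stage takes $\pi_IW\ge e^{-2L}$ to $\pi_IW\ge e^{-L}$. This is automatic when $\pi_I\ge e^{-L}$. There are $O(\log n)$ stages, and (8) follows. □

## 6. Sweeping Up the Remaining Paths

Reducing the stationary mass of an exceptional set does not by itself empty it. The next result removes the set altogether.

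**Proposition 8.** *Put $\delta=n^{-9}$. If $P^n(x,Z)\le\delta$ for every $x$, then some exact flow of length $n$ satisfies*
$$\mathbb P\big(\varphi^{-1}(Z)=\emptyset\big)\ge c/\log^2n.$$

Define $h$ and $y$ from $Z$, and put $y_0=n^{-6}$. Call a path *bad* if it ends in $Z$ and *good* otherwise.

**Sweeping Coupler:** Makes every initial state avoid $Z$.

**Requires:** The independent flow $G$, and an independent $U$ with law $dU/U$ on $[\delta,e\delta]$.

**Returns:** A flow $F$, generally not exact, with $\varphi^{-1}(Z)=\emptyset$.

**Method:** Call $v$ *low* if $y(v)\le U$, and *high* otherwise. Consider the chain which follows $G$ at high vertices and takes fresh $P$-steps at low ones. Let $H(v)$ be its probability, given $U$ and $G$, of ending outside $Z$. At high vertices put $F(v)=G(v)$. At low vertices choose $F(v)=w$ independently, with probability $P(v,w)H(w)/H(v)$.

By (3), $H\ge1/(n+1)$ at low vertices. At a high vertex, $H$ equals its value at the first low vertex of the $G$-path, or zero if there is none. Paths of $F$ from low vertices remain in $\{H>0\}$ and are good. All initial vertices are low, so $F$ does what is claimed.

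*Proof of Proposition 8.* We begin with two estimates. Let $\Psi\ge0$ depend only on $U$ and the arrows of $G$ at high vertices. If $\mathcal T$ is a union of two good paths, the ratios of $H$ telescope to give
$$\mathbb E[\Psi;\ \mathcal T\subset F]\le(n+1)^2\,\mathbb E[\Psi;\ \mathcal T\subset G].\tag{10}$$
For a single good path from $u$ there is equality, with the factor $1/H(u)$ inside the expectation in place of $(n+1)^2$.

Next, condition on $U$ and on $G$ containing finitely many good paths. For low $u$,
$$\mathbb E[1-H(u)]\le e^2n\delta.\tag{11}$$
Indeed, decompose the chain defining $H$ at its last low vertex $u'$. Its arrival at $u'$ depends only on earlier arrows. To end in $Z$, it must then take a $P$-step and follow $G$ without meeting the given paths. This has probability at most $h(u')\le e^2\delta$. Sum over the $n$ possible times.

If we also condition on a bad path of $G$ with $y>y_0$ after time $t(u)$, the walk from $u'$ must instead reach $\{y>y_0\}$. The bound (11) becomes $en\delta/y_0$, and consequently
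$$\mathbb E[1/H(u)]\le1+(n+1)\,\mathbb E[1-H(u)]\le2.\tag{12}$$

*Step 1: the defect.* Given $U$, the defect vanishes at high vertices. At a low vertex $v$, let $w'$ be the first step of $\gamma_v^*$. Given $U$ and $G$, the paths $\gamma_v$ and $\gamma_v^*$ have the same law when weighted by $H(w')$. Therefore $\Delta_v=\partial J_v$, where $J_v$ is the law of $(\gamma_v,\gamma_v^*)$ weighted by $(1-H(w'))\mathbf 1\{v\text{ low}\}$.

On $\{H(w')>0\}$ both paths are good. By (10), and (11) at the first low vertex of the path from $w'$, this part of $J_v$ is at most $e^2n(n+1)^2\delta\,\mathsf Q_v$.

*Step 2: changing the partner of a bad path.* There remains the event that $v$ is low and $\gamma'=\gamma_v^*$ is high after $v$, and hence bad. Let $N-1$ be the last time at which $\gamma'$ has level at most $y_0$, and put $\Gamma=\gamma'\setminus\{v\}$. Given $U$ and $\gamma'$, draw an independent walk $\eta$ from $v$ to time $N$, conditioned on
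$$y\le U\text{ on }\eta,\qquad \mathcal R_\Gamma(\eta)\le16\log^2n.\tag{13}$$
By Lemma 5, its density relative to $P_v$ is at most $2/\beta_N(v,U)\le2(n+1)$.

For $t(v)\le j\le N$, let $\gamma^j$ follow $\eta$ until time $j$ and then follow $F$. These paths are good, and $\gamma^{t(v)}=\gamma_v$. For $j<N$, let $\zeta^j$ follow $\gamma'$ until time $j$. It then continues as a fresh walk until it meets $\gamma^j\cup\gamma^{j+1}$, after which it follows $F$. Without changing $\partial J_v$, we can replace the pair $(\gamma_v,\gamma')$ by the pairs
$$(\gamma^j,\zeta^j),\ (\zeta^j,\gamma^{j+1})\quad(t(v)\le j<N),\qquad\text{and}\qquad(\gamma^N,\gamma').$$

Fix $j$. We claim that, on $\{j<N\}$, each of the first two pairs has law at most
$$2e(n+1)^3y_0\,\mathsf Q_v.\tag{14}$$
Replacing the law of $\eta$ up to time $j+1$ by $P_v$ costs a factor $2(n+1)$. By (10), replacing the $F$-paths from $\eta_j$ and $\eta_{j+1}$ by $G$-paths costs $(n+1)^2$. From time $j$ on, $\gamma'$ must avoid these good paths, visit $\{y\le y_0\}$, and end in $Z$. Summing over its continuation gives a factor at most $ey_0$.

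What remains is the weight of the prefixes of $\eta$ and $\gamma'$ up to time $j$, which are disjoint after $v$, followed by three coalescing walks with independent first steps. Two start from $\eta_j$ and one from $\gamma'_j$. Summing out either of the first two gives at most $\mathsf Q_v$. This proves (14).

The pairs in (14), together with the part bounded in Step 1, thus have total measure at most $\mathsf Q_v/4n$. This is the capacity of the constant rates $b_v=1/4n$.

*Step 3: the pair $(\gamma^N,\gamma')$.* Suppose $y(v)\le e\delta$. For a good $\gamma$ and a bad $\gamma'$ from $v$, define $N$ from $\gamma'$ as above and put
$$\phi_v(\gamma,\gamma')=\int_\delta^{e\delta}\frac{\mathbf 1\{y\le U\text{ on }\gamma\text{ up to }N,\ \ y>U\text{ on }\gamma'\setminus\{v\}\}}{\beta_N(v,U)}\,\frac{dU}U.$$
In all other cases put $\phi_v=0$. By (3) and (4), $\phi_v\le1+\log(n+1)$.

Apply the one-path form of (10), and (12), at $\eta_N$. They show that the law of $(\gamma^N,\gamma')$ is at most $4\phi_v\mathsf Q_v$. It is carried by pairs for which the first path, stopped at $N$, satisfies the second condition in (13).

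Take the rates $b_u=\epsilon\phi_u(g_u,g_u^*)$, with $\epsilon=1/(68\log^2n)$. Condition on $(g_v,g_v^*)$ being such a pair $(\gamma,\gamma')$. The rates on $\gamma'\setminus\{v\}$ vanish, because their $G$-paths are bad. For $u\in\gamma\setminus\{v\}$, there are two ways in which $g_u^*$ can contribute.

- It meets $\gamma'$ before time $N$. Then it has the same value of $N$ as $\gamma'$. The probability that it does so while staying above $U'$ is at most $k_\Gamma(u,U')$. By (13), these cases contribute at most $16\log^2n$ to the mean of $\sum_u\phi_u$.
- It is bad without meeting $\gamma'$ before time $N$. Then a walk from level at most $e\delta$ has reached $\{y>y_0\}$. These cases contribute at most $n(1+\log(n+1))e\delta/y_0\le1$.

The conditional mean of $B_v$ is therefore at most $1/4$. On the pairs in question, the capacity is at least $\epsilon\phi_v\mathsf Q_v/2$. Corollary 3, with $\Lambda=8/\epsilon$, completes the proof. □

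## 7. Proof of Theorem 1

We build a section from its end to its beginning, padding with independent maps so that all lengths are deterministic.

*Step 1: preparing the classes.* Start with the independent flow of length $T$. At most $(T+1)/\alpha$ vertices $(t,x)$ have $\pi(x)\ge\alpha$. Let $A$ be the set of their final states. By the definition of $\alpha$, the preimage of $A$ has expected mass at least $1/2$.

Apply Lemma 4 to this preimage, with $\eta=1/n$. With probability at least $1/2-1/n$, its new mass is at least $1/2$. The expected missing mass on this event is at most $1/n$.

Split $A$ into two nearly equal parts, and apply Lemma 4 to the preimage of the first. Keep that part if its preimage now has mass at least $1/2$, and otherwise keep the second. This adds at most $1/n$ to the expected missing mass. Repeat $j=O(\log n)$ times, where $2^j\ge200(T+1)^2$. With probability at least $1/3$, we obtain a set $A'$ whose preimage has mass at least $0.99$, with
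$$|A'|\le\lceil2^{-j}(T+1)/\alpha\rceil.$$
Either $|A'|=1$, or $|A'|\le1/(100T\alpha)$. In the latter case, the partition into preimages of final states satisfies the hypothesis of Proposition 6.

*Step 2: one large class.* Apply Proposition 6 in that case. We now have an exact section of length $O(n\log^3n)$ and a random final state $z$ whose preimage has expected mass at least $c$. Apply Lemma 4 to this preimage, with $\eta=n^{-12}$. With probability at least $c/2$, the set $Z$ of states not sent to $z$ then satisfies $\pi(Z)\le n^{-11}$.

*Step 3: emptying $Z$.* Add $\lceil\log^2n\rceil$ blocks, replacing $Z$ by its preimage after each. Use Proposition 8 whenever $\pi(Z)\le n^{-10}$, which is allowed by (2), and use the independent flow otherwise. The martingale $\pi(Z)$ exceeds $n^{-10}$ with probability at most $1/n$. Each use of Proposition 8 empties $Z$ with conditional probability at least $c/\log^2n$. We have thus built an exact section of length
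$$\ell=O(n\log^3n)=O(\tau\log^4(2\tau))$$
whose composition is constant with probability at least a universal $c_0>0$.

*Step 4: stationarity.* Give the integers independent uniform labels. Mark $t$ if its label is the largest in $[t-\ell,t+\ell]$. Use an independent copy of our section on $[t,t+\ell]$ for each marked $t$, and the independent flow elsewhere. The resulting sequence is stationary and finitely dependent. It is exact given the labels, and hence exact.

In each window of length $3\ell$, the middle third contains a mark with probability $\ell/(2\ell+1)\ge1/3$. These events, and the sections attached to them, are independent for disjoint windows. Therefore
$$\mathbb P(\varphi_{0,t}\text{ is not constant})\le(1-c_0/3)^{\lfloor t/3\ell\rfloor},$$
which proves the theorem. □

## References

[1] Breyer, L.A. and Roberts, G.O. (2000) *Some multi-step coupling constructions for Markov chains.* Report.

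[2] Connor, S. (2007) *Coupling: Cutoffs, CFTP and Tameness.* Ph.D. thesis, University of Warwick.

[3] Foss, S.G. and Tweedie, R.L. (1998) *Perfect simulation and backward coupling.* Stochastic Models 14.

[4] Griffeath, D. (1975) *A maximal coupling for Markov chains.* Z. Wahrsch. Verw. Gebiete 31.

[5] Grimmett, G.R. and Holmes, M. (2025) *Coalescence in Markov chains.* arXiv:2510.13572.

[6] Hirscher, T. and Martinsson, A. (2015) *Segregating Markov chains.* arXiv:1510.03661.

[7] Kumar, V.S.A. and Ramesh, H. (2001) *Coupling vs. conductance for the Jerrum–Sinclair chain.* Random Structures Algorithms 18.

[8] Lyons, R., Pemantle, R. and Peres, Y. (1995) *Conceptual proofs of L log L criteria for mean behavior of branching processes.* Ann. Probab. 23.

[9] Miclo, L. (2020) *On the construction of measure-valued dual processes.* Electron. J. Probab. 25.

[10] Morris, B. and Peres, Y. (2005) *Evolving sets, mixing and heat kernel bounds.* Probab. Theory Related Fields 133.

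[11] Nummelin, E. (1978) *A splitting technique for Harris recurrent Markov chains.* Z. Wahrsch. Verw. Gebiete 43.

[12] Oliveira, R.I. (2010) *On the coalescence time of reversible random walks.* arXiv:1009.0664.

[13] Propp, J.G. and Wilson, D.B. (1996) *Exact sampling with coupled Markov chains and applications to statistical mechanics.* Random Structures Algorithms 9.

[14] Rosenthal, J.S. (1997) *Faithful couplings of Markov chains: now equals forever.* Adv. in Appl. Math. 18.
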